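\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\title{How Fast Must a Fast Lane Be for Non-Neutrality to Pay?\\
A Sharp Threshold in a Two-ISP Hotelling Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Internet market of Lotfi, Sarkar and Kesidis, in which a neutral and a non-neutral Internet Service Provider (ISP) compete for uniformly distributed End-Users (EUs), all of whom subscribe, and a monopolistic Content Provider (CP) may withhold its content from either ISP. The ISPs may randomize their access fees over bounded sets, and the neutral ISP does not price below cost. We determine exactly which ratios of premium to free quality guarantee that non-neutrality pays. The answer is an explicit constant $\lambda^*\approx 6.78$. We prove that 1) if the ratio is at least $\lambda^*$, the non-neutral ISP earns more than in a fully neutral market, in every Sub-game Perfect Nash Equilibrium (SPNE) and for all values of the other parameters, and 2) for every ratio between $1$ and $\lambda^*$, some market has an SPNE in which both ISPs earn less than in the neutral market. For ratios close to $\lambda^*$, that SPNE is the only one. We also show that pure equilibria cannot reveal the threshold, since each of them is profitable for the non-neutral ISP once the ratio reaches $4$.
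\end{abstract}

\section{Introduction}

\subsection{Motivation}
An ISP that opens a fast lane acquires a better product and a new source of revenue. It may nevertheless earn less, because its competitor responds with lower fees. Lotfi, Sarkar and Kesidis \cite{LSK,LSK2} study this trade-off in a market where only one of two ISPs abandons neutrality. They list five candidates for a pure SPNE, show that there may be no pure SPNE, and compare payoffs numerically with a neutral benchmark. The non-neutral ISP usually gains. They associate the exceptions with, among other factors, low market power and a premium quality close to the free one. In their example of a loss, the ratio of the two qualities is $1.03$.

This suggests that a modest quality advantage might be enough to guarantee a profit. We show that a guarantee exists, but that it requires a ratio of almost seven.

\subsection{Model and Formulation}
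We keep the players, payoffs and order of moves of \cite{LSK}, including uniformly distributed EUs, full coverage, and a neutral ISP that charges at least its cost. We allow the ISPs to randomize their fees over bounded sets, so that markets without a pure SPNE can be examined too. Remark~\ref{rem:subsidy} records one point at which our backward induction differs from theirs.

\subsection{Analytical Results}
Let $\lambda>1$ be the ratio of premium to free quality. Our main result, Theorem~\ref{thm:main}, is that the non-neutral ISP gains in every SPNE of every market with ratio $\lambda$ if and only if $\lambda\ge\lambda^*\approx6.78$. The constant is defined by an equation in one variable.

The lower bound comes from an explicit family of equilibria (Theorem~\ref{thm:family}). When the non-neutral ISP's fee falls far enough relative to its rival's, the CP withdraws its content from the rival, and a block of EUs switches at once. The ISPs undercut each other to win this block, and for $\lambda<\lambda^*$ the price war can cost the non-neutral ISP more than the fast lane earns. This happens in markets where its market power is arbitrarily close to one. Near $\lambda^*$ we prove that the SPNE is unique, so no rule for selecting among equilibria can lower the threshold.

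For $\lambda\ge4$, a loss requires the neutral ISP to randomize over infinitely many fees (Theorem~\ref{thm:finite}). The threshold therefore cannot be found by examining pure candidates.

\subsection{Numerical Results}
We evaluate the family at a few ratios. At $\lambda\approx2.1$, for example, the non-neutral ISP can lose about $20\%$ of its benchmark payoff and the neutral ISP about $94\%$.

\subsection{Related Works}
The closest works are \cite{LSK,LSK2}. That non-neutrality can hurt ISPs is known from them and from other models. Bourreau, Kourandi and Valletti \cite{BKV} show that paid priority can intensify competition for subscribers, and Altman, Caron and Kesidis \cite{ACK} show that side-payments can harm their recipients. Carroni, Madio and Shekhar \cite{CMS} study exclusive contracts between a dominant CP and competing platforms. We know of no earlier sharp profitability threshold for the market of \cite{LSK}.

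Undercutting also destroys pure price equilibria in Hotelling's original model \cite{DGT}. Shilony \cite{Shi} and Osborne and Pitchik \cite{OP} derive mixed equilibria of such games from indifference conditions. Our construction uses their method, and its form, with densities on matched intervals and an atom, is of the kind found in \cite{OP}. The main additional work is to show that no other equilibrium, in any market, produces a loss at a larger ratio.

\subsection{Organization of the Paper}
Section~\ref{sec:model} describes the market. Section~\ref{sec:spne} solves the later stages and constructs the equilibria, and Section~\ref{sec:bench} gives the threshold. Sections~\ref{sec:num} and~\ref{sec:future} contain numerical values and open questions. The proofs are in the appendices.

\section{Model and Formulation}\label{sec:model}

\subsection{ISPs, the CP and EUs}
The neutral ISP N and the non-neutral ISP NoN are located at the ends of a unit interval, on which EUs are uniformly distributed. An EU at distance $\theta$ from ISP $j$ obtains $u_0+\kappa_uq_j-t_j\theta-p_j$ by joining it, where $p_j$ is the access fee and $q_j$ is the quality of the content on that ISP. Every EU joins one ISP, and $n_j$ is the fraction that joins $j$. The market power of NoN is $t_N/(t_N+t_{NoN})$.

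The CP chooses $q_N\in\{0,\tilde q_f\}$ and $q_{NoN}\in\{0,\tilde q_f,\tilde q_p\}$, where $\tilde q_p>\tilde q_f>0$. Let $z=1$ if $q_{NoN}=\tilde q_p$, and $z=0$ otherwise. With service cost $c$ and marginal side-payment $\tilde p$, the payoffs of N, NoN and the CP are
\[
(p_N-c)n_N,\qquad (p_{NoN}-c)n_{NoN}+z\tilde p\tilde q_p,\qquad
\kappa_{ad}(n_Nq_N+n_{NoN}q_{NoN})-z\tilde p\tilde q_p .
\]
The parameters $t_N,t_{NoN},\kappa_u,\kappa_{ad}$ are positive.

\subsection{Formulation}
The ISPs choose their fees simultaneously (Stage 1). Then NoN chooses $\tilde p$ (Stage 2), the CP chooses the qualities (Stage 3), and the EUs subscribe (Stage 4). All earlier choices are observed. Throughout, SPNE means an SPNE that satisfies the next two assumptions.

\begin{assumption}
The two fees are independent random variables with bounded supports, and $p_N\ge c$.
\end{assumption}

Pure strategies are included, and NoN may price below cost. Boundedness is implicit in full coverage, since $u_0$ is finite.

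\begin{assumption}
Ties are broken as in \cite{LSK}. An indifferent CP buys the premium quality, and serves both ISPs rather than one. An indifferent NoN does not sell the premium quality. If $z=0$, the EUs divide as they do under $(\tilde q_f,\tilde q_f)$ \cite[Theorem 1]{LSK}.
\end{assumption}

We measure money in units of $\kappa_u\tilde q_f$. In these units, let $a$ and $b$ denote $t_N$ and $t_{NoN}$, and let $x\ge0$ and $y$ denote $p_N-c$ and $p_{NoN}-c$. Put
\[
\lambda=\frac{\tilde q_p}{\tilde q_f},\quad \delta=\lambda-1,\quad k=\frac{\kappa_{ad}}{\kappa_u},\quad T=a+b,\quad D=(1+k)\delta,\quad \ell=2\lambda-1-b .
\]
We give the EUs total mass $T$, which multiplies all payoffs by $T$. A market is then any tuple $(a,b,k,\lambda)$ with $a,b,k>0$ and $\lambda>1$. We also describe NoN's fee by
\begin{equation}\label{eq:vm}
v=y-\ell\qquad\text{and}\qquad m=y+k\delta=v+\lambda+D-b .
\end{equation}
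The shifted fee $v$ will be compared with $x$. The margin $m$ includes the extra advertising revenue that the premium quality creates per subscriber.

\section{The Sub-Game Perfect Nash Equilibrium}\label{sec:spne}

\subsection{Stages 4, 3 and 2: Subscriptions, qualities and the side-payment}
Write $[t]=\min\{T,\max\{0,t\}\}$ and $d=b-\lambda+y-x=\delta+v-x$. The mass of N's subscribers is $[d]$ under the \emph{exclusive} offer $(0,\tilde q_p)$, is $[d+1]$ under the \emph{shared} offer $(\tilde q_f,\tilde q_p)$, and is $[d+\lambda]$ if $z=0$. The CP's advertising revenues in these cases are $k(\lambda T-\lambda[d])$, $k(\lambda T-\delta[d+1])$ and $kT$. The two premium offers cost the CP the same, so the largest side-payment it accepts is
\[
k\max\{\delta T-\lambda[d],\ \delta T-\delta[d+1]\}\ge0 .
\]
In Stage 2, NoN either charges this amount, or prices the premium quality out of the market and earns $y(T-[d+\lambda])$. The CP is left with $kT$ in both cases. The first option shows that
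\begin{equation}\label{eq:guar}
\text{if } y\ge0,\ \text{NoN earns at least }\ m\,[a+\delta+x-y]=m\,[T-\lambda+x-v].
\end{equation}

Suppose that $T>\lambda$. For $d\le-1$, both premium offers give NoN the whole market. For $d>-1$, the inequality $\lambda[d]<\delta[d+1]$ holds exactly when $d<\delta$. So the outcome is exclusive if $v<x$ and shared otherwise. Under the first option, N and NoN therefore earn
\begin{equation}\label{eq:f}
f_N(x,v)=\begin{cases}x\min\{T,\lambda+v-x\},& v\ge x,\\ x(\delta+v-x)_+,& v<x,\end{cases}
\qquad
f(x,v)=\begin{cases}m(T-\lambda+x-v)_+,& v\ge x,\\ m(T-\lambda+x-v)+y+k(x-v),& x-\delta\le v<x,\\ mT,& v<x-\delta.\end{cases}
\end{equation}
The middle expression equals $m(T-d)-kd$, and hence
\begin{equation}\label{eq:excl}
f(x,v)\ge m(T-\delta)-k\delta\qquad\text{if } v<x\text{ and } m\ge0 .
\end{equation}

\begin{remark}\label{rem:subsidy}
This is the backward induction of \cite[Theorems 1--3]{LSK}, with one difference. When the shared offer would leave NoN without subscribers, Assumption 1 of \cite{LSK} discards that offer, so a negative side-payment can buy exclusivity. We keep the offer available, because the CP's payoff function allows it to collect the subsidy and continue to serve N.
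\end{remark}

\subsection{Stage 1: A price war in the access fees}

\begin{definition}
For $M>0$, $W\ge0$ and $w>0$, let
\begin{gather*}
J(M,W)=\int_0^W\frac{(M-s)^2}{M^2+s}\,ds=M^2(1+M)^2\ln\Big(1+\frac W{M^2}\Big)-(M^2+2M)W+\frac{W^2}2,\\
\Lambda(w)=(1+w)^2-J(w,w),\qquad R(w)=\sqrt{w^2+2\Lambda(w)-1}.
\end{gather*}
\end{definition}

The function $\Lambda$ increases from $1$ to $\infty$ (Lemma~\ref{lem:const}). Given $w>0$ and small $b,k,\eta>0$, set $\lambda=\Lambda(w)$ and
\begin{equation}\label{eq:K}
y^\circ=w^2+\ell,\qquad L^\circ=\sqrt{y^\circ}-\eta,\qquad
K^\circ(s)=(y^\circ+s)^k\int_0^s\frac{y^\circ-2L^\circ t+t^2}{(y^\circ+t)^{k+1}}\,dt .
\end{equation}
Complete the market by taking $a=T-b$, where
\begin{equation}\label{eq:T}
T=\lambda+y^\circ+k\delta+2L^\circ-K^\circ(w).
\end{equation}
Let $X$ and $V$ denote the random values of $x$ and $v$. Consider the distributions on the interval from $w^2$ to $w^2+w$ given by
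\begin{equation}\label{eq:strat}
\Pp(V\ge w^2+s)=\frac{(w-s)^2}{w^2+s},\qquad \Pp(X>w^2+s)=(K^\circ)'(s),\qquad 0\le s<w .
\end{equation}
Thus NoN's fee has a density, and N's fee has a density together with an atom at its highest value.

\begin{theorem}\label{thm:family}
Fix $w>0$.
\begin{enumerate}
\item For all sufficiently small $b,k,\eta>0$, the fee distributions \eqref{eq:strat} form an SPNE of this market.
\item If, in addition, $1.69\le w\le1.70$ and $k/\eta$ is sufficiently small, then every SPNE has these fee distributions.
\end{enumerate}
\end{theorem}

\section{Comparison with the Neutral Benchmark}\label{sec:bench}
When both ISPs are neutral, the equilibrium of \cite[Section IV]{LSK} has markups
\[
x_B=\frac{a+2b}3,\qquad y_B=\frac{2a+b}3 .
\]
The payoffs of N, NoN and the CP are then $x_B^2$, $y_B^2$ and $kT$.

\begin{definition}
Let $w^*$ be the unique positive zero of
\[
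\psi(w)=w^2+2J(R(w),w)-R(w)-1,
\]
and let $\lambda^*=\Lambda(w^*)$.
\end{definition}

Lemma~\ref{lem:const} shows that $1.69<w^*<1.70$ and $6.74<\lambda^*<6.80$. Numerically, $w^*\approx1.697$ and $\lambda^*\approx6.78$.

\begin{theorem}\label{thm:main}
\mbox{}
\begin{enumerate}
\item If $\tilde q_p/\tilde q_f\ge\lambda^*$, then for all values of the other parameters, NoN's expected payoff in every SPNE is strictly greater than its benchmark payoff.
\item If $1<\tilde q_p/\tilde q_f<\lambda^*$, there are markets with an SPNE in which both ISPs have expected payoffs strictly below their benchmark payoffs. NoN's market power in these markets can be arbitrarily close to $1$. If also $\tilde q_p/\tilde q_f\ge\Lambda(1.69)\approx6.741$, they can be chosen so that the SPNE fee distributions are unique.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:finite}
If $\tilde q_p/\tilde q_f\ge4$, then NoN's expected payoff is strictly greater than its benchmark payoff in every SPNE in which N uses finitely many fees. In particular, this holds in every pure SPNE.
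\end{theorem}

\begin{remark}
Theorem~\ref{thm:main}-1 and Theorem~\ref{thm:finite} apply to whichever SPNEs a market has, and make no claim about existence. We do not claim that the constant $4$ is the best possible.
\end{remark}

\section{Numerical Results}\label{sec:num}
The table evaluates the equilibria of Theorem~\ref{thm:family} in the limit $b,k,\eta\to0$, using \eqref{eq:limit} of Appendix~\ref{app:family}. Payoffs are given as fractions of the benchmark payoffs.
\begin{center}
\begin{tabular}{c|c|c|c|c}
$w$ & $\tilde q_p/\tilde q_f$ & $t_N/(\kappa_u\tilde q_f)$ & Payoff of NoN & Payoff of N\\ \hline
$0.5$ & $2.13$ & $9.04$ & $0.80$ & $0.06$\\
$1$ & $3.73$ & $16.00$ & $0.91$ & $0.14$\\
$1.5$ & $5.82$ & $24.96$ & $0.98$ & $0.20$\\
$w^*$ & $6.78$ & $29.04$ & $1$ & $0.22$
\end{tabular}
\end{center}
The CP receives its benchmark payoff in every row. In the first three rows, therefore, none of the three firms benefits from the fast lane. NoN still sells it, because selling is optimal once the access fees are fixed.

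\section{Generalization and Future Research}\label{sec:future}
The constant $\lambda^*$ is a worst case over markets. Our examples approach it as $t_{NoN}/t_N$ and $\kappa_{ad}/\kappa_u$ tend to zero. We have not determined the threshold when these ratios are fixed, for instance when the ISPs have equal market power. The value of $\lambda^*$ also relies on the uniform distribution of EUs and on payoffs that are linear in quality. It would be interesting to know which other specifications admit a finite threshold.

\begin{thebibliography}{9}
\bibitem{LSK} M. H. Lotfi, S. Sarkar, and G. Kesidis, ``Is non-neutrality profitable for the stakeholders of the Internet market?'' arXiv:1611.10191. Numbering refers to the version that combines both parts.
\bibitem{LSK2} M. H. Lotfi, S. Sarkar, and G. Kesidis, ``Is non-neutrality profitable for the stakeholders of the Internet market? Part II,'' arXiv:1711.08961, 2017.
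\bibitem{BKV} M. Bourreau, F. Kourandi, and T. Valletti, ``Net neutrality with competing Internet platforms,'' \emph{J. Industrial Economics}, vol. 63, 2015.
\bibitem{ACK} E. Altman, S. Caron, and G. Kesidis, ``Application neutrality and a paradox of side payments,'' arXiv:1008.2267, 2010.
\bibitem{CMS} E. Carroni, L. Madio, and S. Shekhar, ``Superstar exclusivity in two-sided markets,'' \emph{Management Science}, doi:10.1287/mnsc.2023.4720.
\bibitem{DGT} C. d'Aspremont, J. J. Gabszewicz, and J.-F. Thisse, ``On Hotelling's `Stability in competition','' \emph{Econometrica}, vol. 47, 1979.
\bibitem{Shi} Y. Shilony, ``Mixed pricing in oligopoly,'' \emph{J. Economic Theory}, vol. 14, 1977.
\bibitem{OP} M. J. Osborne and C. Pitchik, ``Equilibrium in Hotelling's model of spatial competition,'' \emph{Econometrica}, vol. 55, pp. 911--922, 1987.
\end{thebibliography}

\appendices

\section{The Constant $\lambda^*$}

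\begin{lemma}\label{lem:const}
\mbox{}
\begin{enumerate}
\item $J(w,w)$ is increasing and at most $w/3$. The function $\Lambda$ is an increasing bijection from $(0,\infty)$ to $(1,\infty)$, and $R(w)\ge1+5w/3$.
\item If $M\ge\max\{1,W\}$, then $0\le\partial_WJ\le1$ and $0\le\partial_MJ\le1/2$.
\item $\psi$ has a unique positive zero $w^*$. It lies in $(1.69,1.70)$, and $\psi<0$ on $(0,w^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) We have $J(w,w)=\int_0^1(1-t)^2\frac{w^2}{w+t}\,dt$, whose derivative lies in $(0,1/3)$. Hence $2w+5/3\le\Lambda'\le2w+2$, and $R^2\ge3w^2+10w/3+1\ge(1+5w/3)^2$.

2) The bounds on $\partial_WJ$ are immediate. Differentiating in $M$ and substituting $s=Mt$ gives
\[
\partial_MJ=2\int_0^{W/M}t(1-t)\frac{M(1+M)}{(M+t)^2}\,dt .
\]
The fraction is at most $2$, and it is at most $1$ for $t\ge1/2$. So $0\le\partial_MJ\le2(\frac2{12}+\frac1{12})=\frac12$.

3) For $w\le1$ we have $\psi(w)\le w^2+2w-(1+5w/3)-1<0$. Also $R'=(w+\Lambda')/R\le2$, and $J(R(w),w)$ is increasing. So $\psi'\ge2w-2>0$ for $w>1$. The closed form of $J$ gives the following values, which locate the zero.
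\[
\begin{array}{c|cccc}
w&\Lambda(w)&R(w)&J(R(w),w)&\psi(w)\\ \hline
1.69&6.7408&3.9163&1.0204&-0.0195\\
1.70&6.7914&3.9335&1.0258&+0.0080
\end{array}
\]
\end{proof}

\section{The Structure of Stage 1 Equilibria}\label{app:structure}
Let $x_0,x_1$ and $v_0,v_1$ be the least and greatest points of the supports of $X$ and $V$. Let $y_i,m_i$ correspond to $v_i$ through \eqref{eq:vm}. Write $\pi_N$ and $\pi$ for the expected payoffs of N and NoN, and put
\[
\Pi(x)=\E f_N(x,V),\qquad \Phi(v)=\E f(X,v),\qquad x_c=x_B-D/3=(T+b-D)/3 .
\]
In any SPNE, \eqref{eq:guar} with $y=0$ gives $\pi>0$.

Call an SPNE \emph{regular} if $T>\lambda$ and $m_0(T-\delta)>k\delta$. In that case the actual payoffs are \eqref{eq:f} for all $x\ge0$ and $v\ge v_0$. Indeed, if $d+1\ge T$, both of NoN's Stage 2 options give N all the EUs and give NoN zero. Otherwise, selling the premium quality yields a positive payoff by \eqref{eq:f} and \eqref{eq:excl}, so it is strictly better when $y<0$. When $y\ge0$ it is strictly better because it brings a positive side-payment and no fewer subscribers.

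In a regular SPNE, $\Pi\le\pi_N$ and $\Phi\le\pi$ everywhere. Since $\Pi$ is upper semicontinuous, $\Pi=\pi_N$ on the whole support of $X$. Since $\Phi$ is right-continuous, $\Phi(v_0)=\pi$. The function $f(x,\cdot)$ is continuous except for a jump of $-y$ at $v=x$, and its right derivative is
\begin{equation}\label{eq:slope}
\begin{cases}T-\lambda+x-v-m,& x\le v<x+T-\lambda,\\ T-\delta+x-v-m-k,& x-\delta\le v<x,\\ T,& v<x-\delta .\end{cases}
\end{equation}

\begin{lemma}[Lowest fees]\label{lem:low}
In a regular SPNE:
\begin{enumerate}
\item If $v_0<x_0$, then $m_0\ge T-\delta-k$.
\item If $x_0<v_0$, then $x_0\ge x_c$.
\item If $x_0=v_0$, then $\sqrt{x_0}\ge\sqrt B-1\ge\sqrt\lambda-1$, where $B=\E\min\{T,\lambda+V-x_0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Otherwise \eqref{eq:slope} shows that $\Phi$ increases strictly just to the right of $v_0$.

2) The function $\hat\Pi(x)=x\,\E\min\{T,\lambda+V-x\}$ is concave for $x\ge0$. It equals $\Pi$ for $x\le v_0$, and it is at least $\Pi$ for $x\le v_0+\lambda$. Its right derivative at $x_0$ is nonpositive, that is,
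\[
\E\min\{T,\lambda+V-x_0\}\le x_0\,\Pp(\lambda+V-x_0\le T).
\]
The probability must be positive. It follows that $\lambda+v_0-x_0\le x_0$, and that $\hat\Pi$ decreases strictly after $x_0$. So $X$ has an atom at $x_0$, and its remaining mass lies above $v_0+\lambda$.

We may assume $x_0<T$, since $x_c<T$. At $(x_0,v_0)$, NoN's subscribers have mass at least $T-x_0>0$. Against the other values of $X$, the derivative \eqref{eq:slope} near $v_0$ is $T$. Optimality of $v_0$ therefore requires $m_0\ge T-x_0$. On the other hand, $m_0=v_0+\lambda+D-b\le2x_0+D-b$. Together these give $x_0\ge x_c$.

3) Here $\pi_N=x_0B$ and $B\ge\lambda$. The claim is clear if $x_0>B-1$. Otherwise use $\Pi(x)\ge x(B-1+x_0-x)$, which holds for $x\ge x_0$, at $x=(B-1+x_0)/2$. This gives $2\sqrt{x_0B}\ge B-1+x_0$, that is, $(\sqrt B-\sqrt{x_0})^2\le1$.
\end{proof}

\begin{lemma}[Highest fees]\label{lem:high}
In a regular SPNE with $v_0\ge0$, we have $2x_1\le\lambda+v_1$. If $v_1>x_1$, then also $m_1\le T-\lambda+x_1-v_1$. Consequently, $x_1\le\max\{\lambda,x_c\}$ and $v_1\le\max\{\lambda,2x_c-\lambda\}$.
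\end{lemma}

\begin{proof}
Since $v_0\ge0$, a small positive $x$ earns a profit, so $\pi_N>0$. For $v\ge x_1$ we have $\Phi(v)\le m(T-\lambda+x_1-v)_+$ on the support of $V$, so $\pi>0$ implies $\lambda+v_1-x_1<T$. If $2x_1>\lambda+v_1$, then lowering $x$ slightly from $x_1$ does not decrease $f_N(x,v)$ for any $v\le v_1$, and increases it whenever it is positive. This contradicts $\Pi(x_1)=\pi_N>0$.

If $v_1>x_1$ and $m_1>T-\lambda+x_1-v_1$, then for each $x\le x_1$ the function $f(x,\cdot)$ is nonincreasing on a common neighborhood of $v_1$, and strictly decreasing where it is positive. No fee near $v_1$ is then optimal, a contradiction.

Finally, if $v_1\le x_1$, the first inequality gives $v_1\le x_1\le\lambda$. Otherwise the two inequalities and \eqref{eq:vm} give $2x_1\le\lambda+v_1\le2x_c$.
\end{proof}

Call a pair of fee distributions \emph{narrow} if
\[
x_0=v_0,\quad y_0>0,\quad x_1\le x_0+\delta,\quad v_1\le x_0+T-\lambda,\quad 0<\sqrt{x_0}\le\min\{\delta,T-\lambda\}.
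\]
A narrow SPNE is regular. For a narrow pair, define
\begin{gather*}
F(s)=\Pp(V\ge x_0+s),\quad G(s)=\Pp(X>x_0+s),\quad K(s)=\int_0^sG(t)\,dt,\quad I_V=\E V-x_0,\quad I_X=\E X-x_0,\\
r=\sqrt{x_0},\qquad \tau=\sqrt{\lambda+I_V}-r,\qquad W=r\tau,\qquad L=(T-\lambda-m_0+I_X)/2 .
\end{gather*}
No truncation in \eqref{eq:f} is active in the following ranges, so taking expectations gives
\begin{align}
\Pi(x_0+s)&=(x_0+s)\big(\delta+I_V-s+F(s)\big),&&0\le s\le\delta,\label{eq:Pi}\\
\Phi(x_0+s)&=(m_0+L)^2-(L-s)^2+(y_0+s)G(s)+k\big(I_X-K(s)\big),&&0\le s\le T-\lambda.\label{eq:Phi}
\end{align}
Equation \eqref{eq:Pi} can be rewritten as
\begin{equation}\label{eq:Fhat}
\Pi(x_0+s)-\Pi(x_0)=(x_0+s)\big(F(s)-\hat F(s)\big),\qquad \hat F(s)=1-\tau^2+\frac{(W-s)^2}{r^2+s}.
\end{equation}
The function $\hat F$ decreases strictly for $s<W$ and increases strictly for $s>W$.

\begin{lemma}[Price war]\label{lem:war}
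In a narrow SPNE:
\begin{enumerate}
\item $G(0)=1$, $0<\tau\le1$, and $x_1-x_0\le W\le r$.
\item If $0<h\le\min\{W,L-k/2\}$, then for $0\le s<h$,
\begin{equation}\label{eq:ode}
F(s)=\hat F(s),\qquad (y_0+s)G(s)-kK(s)=y_0-2Ls+s^2 .
\end{equation}
\item If $W\le L-k/2$, then $x_0+2W-\delta\ge\min\{2/3,J(r,r)\}$. Moreover, $r\ge w$ for every $w\le2$ with $\Lambda(w)\le\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:Fhat}, $F(s)\le\hat F(s)$ for $0\le s\le\delta$, with equality whenever $x_0+s$ is in the support of $X$.

1) The left limit of $\Phi$ at $x_0$ is $\pi+y_0\Pp(X=x_0)$. So $G(0)=1$, and $\rho=x_1-x_0$ is positive. If $\rho>W$, then $F(s)\ge F(\rho)=\hat F(\rho)>\hat F(s)$ for $s$ slightly below $\rho$, which is impossible. Hence $0<\rho\le W$ and $\tau>0$. Lemma~\ref{lem:low}-3, with $B=\lambda+I_V$, gives $\tau\le1$.

2) Suppose that the support of $X$ misses a point of $(x_0,x_0+h)$. Then there are $0\le s'<s''<h$ such that $x_0+s'$ is in the support and $G$ is constant for $s'\le s\le s''$. On this interval, \eqref{eq:Phi} has derivative $2(L-s)+(1-k)G>0$. So $\Pp(s'\le V-x_0<s'')=0$, and $F(s'')=F(s')=\hat F(s')>\hat F(s'')$, a contradiction.

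Thus $F(s)=\hat F(s)$ for $0\le s\le h$, and $V$ has mass in every subinterval of $(x_0,x_0+h)$. By right-continuity, $\Phi(x_0+s)=\Phi(x_0)$ for $0\le s<h$. This is the second equation in \eqref{eq:ode}.

3) By part 2 and the substitution $s=\tau t$, we have $I_V\ge\int_0^W\frac{(W-s)^2}{r^2+s}\,ds\ge\tau^3J(r,r)$. Therefore
\[
x_0+2W-\delta=1-\tau^2+I_V\ge\tfrac23(1-\tau^3)+\tau^3J(r,r)\ge\min\{2/3,J(r,r)\}.
\]
If $r<w\le2$, the minimum is $J(r,r)$. Then $W\le r$ gives $\Lambda(r)\ge\lambda\ge\Lambda(w)$, a contradiction.
\end{proof}

\section{Proofs of Theorem~\ref{thm:family} and Theorem~\ref{thm:main}-2}\label{app:family}

\begin{proof}[Proof of Theorem~\ref{thm:family}-1]
The function $K^\circ$ solves $(y^\circ+s)K'-kK=y^\circ-2L^\circ s+s^2$ with $K(0)=0$, so $(K^\circ)'(0)=1$. At $b=k=\eta=0$ we have $(K^\circ)'(s)=(R-s)^2/(R^2+s)$ with $R=R(w)>w$. This is positive and has a strictly negative derivative for $0\le s\le w$. Both properties persist for small $b,k,\eta$, so \eqref{eq:strat} defines probability distributions.

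For such parameters, $L^\circ>w\ge K^\circ(w)$, so $T-\lambda>w$ and $a>0$. Also $\delta\ge5w/3$. Hence the pair is narrow. It has $y_0=y^\circ$, $I_V=J(w,w)$, $\tau=1$, $W=r=w$ and $I_X=K^\circ(w)$, and \eqref{eq:T} gives $L=L^\circ$. Let $\xi=w^2+w$.

\textbf{Deviations of N.} Since $F=\hat F$, we have $\Pi(x)=\xi^2$ for $x_0\le x\le\xi$. For $x<x_0$, $\Pi(x)\le x((1+w)^2+x_0-x)$, and this bound increases to $\xi^2$ as $x\uparrow x_0$. For $\xi\le x\le x_0+\delta$, \eqref{eq:Pi} gives $\Pi(x)=x(2\xi-x)\le\xi^2$. For $x\ge x_0+\delta$ we have $2x\ge\delta+\xi$, so each function $x(\delta+v-x)_+$ with $v\le\xi$ is nonincreasing.

\textbf{Deviations of NoN.} By \eqref{eq:Phi} and the equation for $K^\circ$, $\Phi(v)$ is constant for $x_0\le v<\xi$, with value
\[
\pi=(m_0+L)^2+y_0+kI_X-L^2>(m_0+L)^2 .
\]
For $\xi\le v\le x_0+T-\lambda$, \eqref{eq:Phi} gives $\Phi(v)\le(m_0+L)^2$. For larger $v$, NoN's subscribers have mass at most $w<m$, so $\Phi$ is nonincreasing. For $v<x_0$, the derivatives \eqref{eq:slope} are positive because $T-\delta-m_0-k=1+2L-I_X-k>0$. Since $X$ has no atom at $x_0$, it follows that $\Phi(v)<\pi$ there. Finally, not selling the premium quality yields at most $0$ if $y<0$, and at most $f$ if $y\ge0$. So neither ISP has a profitable deviation.
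\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}-2]
Put $C=T-\lambda-\ell-k\delta$. For small $b,k,\eta$, the values in Lemma~\ref{lem:const} give
\[
6.74<\lambda<6.80,\quad 12.48<\ell<12.59,\quad 28.88<T<29.12,\quad 7.69<x_c<7.80,\quad 9<C<10 .
\]
Consider any SPNE. A fee $v<-\delta$ is strictly dominated by $v=-\delta$, which also wins all EUs and has $y=\lambda-b>0$. So $y_0>0$, and the SPNE is regular.

\textbf{Part A: The SPNE is narrow.} If $v_0<x_0$, Lemma~\ref{lem:low}-1 gives $v_0>10$, whereas Lemma~\ref{lem:high} then gives $v_1<9$. If $x_0<v_0$, Lemmas~\ref{lem:low}-2 and~\ref{lem:high} show that $X=x_c$ almost surely. Then $\pi=f(x_c,v_0)$ is a product of two factors with sum $2(T-x_c)$, so $\pi\le(T-x_c)^2<460$. But as $v\uparrow x_c$, NoN's payoff tends to at least $(x_c+\ell)(T-\delta)>465$. Hence $x_0=v_0$. Lemmas~\ref{lem:low}-3 and~\ref{lem:high} now give $2.5<x_0\le x_1<7.8$ and $v_1<9$, so the SPNE is narrow. Note that
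\begin{equation}\label{eq:C}
C=x_0+2L-I_X .
\end{equation}

\textbf{Part B: $r\le w$.} Suppose first that $\Pp(V\ge x_1)=0$. Then $\hat F(x_1-x_0)=0$, which forces $\tau=1$ and $x_1-x_0=W=r$. Hence $I_V\le\int_0^r\hat F=J(r,r)$. Since $(1+r)^2=\lambda+I_V$, we get $\Lambda(r)\le\lambda$, and so $r\le w$.

Suppose next that $\Pp(V\ge x_1)>0$. Applying \eqref{eq:Phi} at an optimal $v\ge x_1$ gives $\pi\le(m_0+L)^2$. By \eqref{eq:C}, $0<L<T-\lambda$, and \eqref{eq:Phi} at $s=L$ gives the reverse inequality. So $\Phi(x_0)=\pi$ means that $L^2=y_0+kI_X$, and $\Phi\le\pi$ implies $G(s)\le(L-s)^2/(y_0+s)$. Define
\[
M_t=\sqrt{t^2+\ell},\qquad \Gamma(t)=t^2+2M_t-J(M_t,t).
\]
By Lemma~\ref{lem:const}-2, $\Gamma$ is increasing for $t\ge1$. We have $L=M_r+O(k)$ and, since $x_1-x_0\le r$, also $I_X\le J(M_r,r)+O(k)$. The implied constants are absolute, by the bounds in Part A. So \eqref{eq:C} gives $C\ge\Gamma(r)-O(k)$. On the other hand, \eqref{eq:K} gives $K^\circ(w)\ge J(M_w,w)$, and then \eqref{eq:T} gives
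\[
C=w^2+2L^\circ-K^\circ(w)\le\Gamma(w)-2\eta .
\]
For small $k/\eta$ we conclude that $r<w$ in this case.

\textbf{Part C: Identification.} Since $r\le1.7$, \eqref{eq:C} gives $L>3$, so $W\le L-k/2$. Lemma~\ref{lem:war}-3 now gives $r\ge w$. Thus the first case of Part B holds, with $r=W=w$ and $\tau=1$. By \eqref{eq:ode}, $V$ is distributed as in \eqref{eq:strat}, and $K$ is given by \eqref{eq:K} with $L$ in place of $L^\circ$. That formula makes $2L-K(w)$ strictly increasing in $L$. Both $L$ and $L^\circ$ give it the value $C-w^2$, so $L=L^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}-2]
Choose $w<w^*$ with $\Lambda(w)=\lambda$, write $R=R(w)$, and take the SPNE of Theorem~\ref{thm:family}. It has $\sqrt{\pi_N}=w^2+w$. As $b,k,\eta\to0$, the market power $a/T$ tends to $1$, and
\begin{equation}\label{eq:limit}
\sqrt\pi\to R^2+R,\qquad T\to T_0=\lambda+R^2+2R-J(R,w),\qquad x_B\to\frac{T_0}3,\qquad y_B\to\frac{2T_0}3 .
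\end{equation}
Since $R^2=w^2+2\lambda-1$, we get $3(\sqrt\pi-y_B)\to\psi(w)<0$. Also $T_0/3>\lambda>w^2+w$. So both ISPs lose when $b,k,\eta$ are small. Uniqueness for $w\ge1.69$ is Theorem~\ref{thm:family}-2.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main}-1 and Theorem~\ref{thm:finite}}

\begin{proof}
Let $\lambda\ge4$, and suppose that an SPNE has $\pi\le y_B^2$. Parts A and B show that N uses infinitely many fees. Parts C to E reach a contradiction when $\lambda\ge\lambda^*$. We use the relations
\[
x_B+y_B=T,\qquad 2y_B-a=x_B,\qquad y_B+b=2x_B,\qquad T/3<x_B,y_B<2T/3 .
\]

\textbf{Part A: The SPNE is regular, and $x_0+D\le x_B$.} Taking $y=y_B$ in \eqref{eq:guar} shows that $a+\delta+x_0-y_B\le y_B$, that is, $\delta+x_0\le x_B$. Since $\delta\ge3$, it follows that $T>3\delta/2>\lambda$ and $y_B>1$. Taking $y=0$ gives
\begin{equation}\label{eq:zero}
y_B^2\ge\pi\ge k\delta\,[a+\delta]\ge k\delta^2 .
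\end{equation}
A fee with margin $m$ never earns more than $T\max\{m,0\}$, so $m_0T\ge\pi$. Hence $m_0(T-\delta)>k\delta^2/3\ge k\delta$, and the SPNE is regular.

Suppose that $x_0+D>x_B$, and let NoN deviate to $m=y_B$. Then $a+\delta+x-y>y_B$ for every $x\ge x_0$. If $y\ge0$, the deviation earns more than $y_B^2$ by \eqref{eq:guar}. If $y<0$, then $k\delta>y_B$, and \eqref{eq:zero} forces $a+\delta<y_B$, that is, $\delta<(b-a)/3$. Hence $y_B<T/2$ and $T-\delta>2T/3>4y_B/3$. Also $k\delta\le y_B^2/3$ by \eqref{eq:zero}. So every exclusive outcome pays more than $y_B^2$ by \eqref{eq:excl}, and every shared outcome does so by \eqref{eq:f}. In both cases the deviation is profitable. Thus
\[
g:=x_B-x_0-D\ge0 .
\]

\textbf{Part B: $x_0=v_0$, $y_0>0$, and $X$ has infinite support.} Lemma~\ref{lem:low}-2 and $g\ge0$ rule out $x_0<v_0$. Next, $g\ge0$ gives $T-\delta\ge y_B+k\delta$. If $v_0<x_0$, Lemma~\ref{lem:low}-1 therefore gives $m_0\ge y_B$, and \eqref{eq:excl} gives $\pi\ge y_B(y_B+k\delta)-k\delta>y_B^2$. So $x_0=v_0$, and $x_0\ge1$ by Lemma~\ref{lem:low}-3. Substituting $m_0=x_0+\lambda+D-b$, we find
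\begin{equation}\label{eq:A}
A:=T-\lambda-m_0=3g+2(x_0-1+k\delta)>k,\qquad y_B-m_0=2g+x_0-1+k\delta .
\end{equation}
Since $A>k$, the derivatives \eqref{eq:slope} exceed some $\gamma>0$ for all $x\ge x_0$ and all $v$ slightly above $x_0$. Accounting for the jumps, we get for small $s>0$
\[
0\ge\Phi(x_0+s)-\Phi(x_0)\ge\gamma s-(y_0+s)_+\,\Pp(x_0<X\le x_0+s).
\]
The probability tends to $0$ with $s$, so $y_0>0$. The probability must also be positive for every small $s$, so $X$ has infinite support. This proves Theorem~\ref{thm:finite}.

From now on, $\lambda\ge\lambda^*>6.74$. Lemma~\ref{lem:low}-3 then gives $x_0>2.5$ and $x_0\ge\delta\frac{\sqrt\lambda-1}{\sqrt\lambda+1}>0.44\,\delta$. Put $M=\sqrt{y_0}$, so that $M^2<x_0+2\lambda-1$.

\textbf{Part C: The SPNE is narrow.} Let $\tilde I=\E\min\{X-x_0,\delta\}$ and $\tilde L=(A+\tilde I)/2$. Apply \eqref{eq:guar} at $v=x_0+\tilde L$, and \eqref{eq:f} at $v=x_0$. This gives
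\[
(m_0+\tilde L)^2\le\pi\le m_0(T-\lambda+\tilde I)+y_0+k\tilde I=(m_0+\tilde L)^2-\tilde L^2+M^2+k\tilde I .
\]
So $m_0+\tilde L\le y_B$, which by \eqref{eq:A} says that $\tilde I\le g$. This yields the first inequality in
\begin{equation}\label{eq:key}
x_0-1+k\delta+2\tilde I\le\tilde L\le M+k/2 .
\end{equation}
The second follows from $\tilde L^2\le M^2+k\tilde I\le M^2+k\tilde L/2$.

By \eqref{eq:key}, $(x_0-1)^2<x_0+2\lambda-1$. If $x_0\ge\lambda$, this would give $x_0<5$, so in fact $x_0<\lambda$. Also $k\le M/5$ by \eqref{eq:key}, and hence
\begin{equation}\label{eq:Abound}
A\le2\tilde L\le2.2\sqrt{x_0+2\delta+1}\le\delta+2x_0-2 .
\end{equation}
The last inequality holds at $(x_0,\delta)=(2.5,5.74)$, and from there the right side grows faster in each variable. Finally, $T>1.5(\delta+x_0)$ and $x_0>0.44\,\delta$ give $T-\lambda>\max\{x_0,\lambda-x_0\}$. In particular, $\sqrt{x_0}\le\min\{\delta,T-\lambda\}$.

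Let $\rho=x_1-x_0$ and $\sigma=v_1-x_0$. Lemma~\ref{lem:high} gives $2\rho\le\lambda-x_0+\sigma$. If $\sigma\le\rho$, then $\sigma\le\rho\le\lambda-x_0\le\min\{\delta,T-\lambda\}$. If $\sigma>\rho$, the lemma also gives $2\sigma\le A+\rho$. Then $\sigma<A<T-\lambda$, and $3\rho\le2(\lambda-x_0)+A\le3\delta$ by \eqref{eq:Abound}. So the SPNE is narrow, with $I_X=\tilde I$ and $L=\tilde L$.

\textbf{Part D: A necessary condition for a loss.} We first show that $W\le L-k/2$. If not, \eqref{eq:key} gives $r\ge W>x_0-1>1.5$, and hence $r<1.62$ and $x_0<2.62$. Lemma~\ref{lem:war}-2 with $h=1.5$ gives
\[
I_V\ge\frac1{4.12}\int_0^{1.5}(1.5-s)^2\,ds>0.27 .
\]
Since $\tau\le1$, we get $r\ge\sqrt{\lambda+I_V}-1>\sqrt{7.01}-1>1.64$, a contradiction.

Thus $W\le L-k/2\le M$, and \eqref{eq:ode} holds for $0\le s<W$. As $K\ge0$ and $L\le M+k/2$,
\[
G(s)\ge\frac{(M-s)^2}{M^2+s}-\frac{ks}{M^2},\qquad\text{and so}\qquad I_X\ge J(M,W)-\frac k2 .
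\]
Substituting in \eqref{eq:key} gives
\begin{equation}\label{eq:nec}
\Psi:=x_0+2J(M,W)-M-1\le k(3/2-\delta)<0 .
\end{equation}

\textbf{Part E: The condition fails for $\lambda\ge\lambda^*$.} Write $w=w^*$, $R=R(w^*)$, $\epsilon=x_0-w^2$ and $\mu=\lambda-\lambda^*\ge0$. Lemma~\ref{lem:war}-3 gives $\epsilon\ge0$, and then
\[
x_0+2W-\delta\ge J(w,w)=w^2+2w+1-\lambda^*,\qquad\text{that is,}\qquad 2(w-W)\le\epsilon-\mu .
\]
Since $2(W-w)\le2(r-w)\le\epsilon$, we also get $\mu\le2\epsilon$. Moreover, $M^2<R^2+\epsilon+2\mu$ and $2R>7$, so
\[
M\le\bar M:=R+(\epsilon+2\mu)/7 .
\]
Let $W'=\min\{W,w\}$. We have $M\ge\max\{1,W\}$ by \eqref{eq:key} and Part D, so Lemma~\ref{lem:const}-2 gives
\[
2J(M,W)-M\ge2J(\bar M,W)-\bar M\ge2J(R,W')-\bar M .
\]
The function $J(R,\cdot)$ is concave up to $w$ and vanishes at $0$, and $J(R,w)<1.03<2w/3$. Therefore
\[
2J(R,w)-2J(R,W')\le\tfrac43(w-W')\le\tfrac23(\epsilon-\mu)_+ .
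\]
Combining these bounds with $\psi(w)=0$, we obtain
\[
\Psi\ge\epsilon-\frac{\epsilon+2\mu}7-\frac23(\epsilon-\mu)_+ .
\]
The right side is concave in $\mu$. It equals $4\epsilon/21$ at $\mu=0$ and $2\epsilon/7$ at $\mu=2\epsilon$, so it is nonnegative for $0\le\mu\le2\epsilon$. This contradicts \eqref{eq:nec} and proves Theorem~\ref{thm:main}-1.
\end{proof}

\end{document}
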